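\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dom}{dom}

\title{\Large Nesterov's Method Finds the Dual Minimum-Norm Point:\\
A Short Proof by Comparison with a Linear Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a smooth convex function, possibly unbounded below, and suppose that $\dom f^\ast$ has a point $p^\star$ of least norm.
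Sakabe proved that the normalized negative increments and displacements of Nesterov's accelerated gradient method converge to $p^\star$ with squared error $\OO(k^{-2})$.
That proof constructs an energy function specially for the unbounded case.
We show that the classical energy is enough.
It decreases at least as fast for $f$ as for the linear function $\langle p^\star,\cdot\rangle$, and this one comparison yields all four of Sakabe's bounds, for every admissible parameter sequence and with the same or smaller constants.
Two short additional arguments remove the logarithmic factor from one of the bounds and prove convergence when the least norm is not attained.
\end{abstract}

\paragraph{MSC-class} 90C25, 90C30, 90C46

\section{Introduction}

Consider the problem
\begin{equation}\label{intro:primal}
    \text{minimize }\ f(x) \qquad \text{s.t. }\ x \in \RR^n,
\end{equation}
for a convex function $f$ with an $L$-Lipschitz gradient, where we allow $\inf f=-\infty$.
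The iterates of a gradient method may then escape to infinity.
How they escape is governed by a second problem, posed on the domain of the conjugate function:
\begin{equation}\label{intro:dual}
    \text{minimize }\ \|p\|^2/2 \qquad \text{s.t. }\ p \in \dom f^\ast.
\end{equation}
A nonzero solution of \eqref{intro:dual} certifies that \eqref{intro:primal} is unbounded.
Sakabe~\cite{Sakabe2026} discovered that Nesterov's accelerated gradient (NAG) method~\cite{Nesterov1983}, run on the first problem, also solves the second.

\begin{thm}[{\cite[Theorems~5.4 and~5.5]{Sakabe2026}}, informal]
Let $(x_k)$ be generated by the NAG method, and let $p^\star$ solve \eqref{intro:dual}.
Explicit positive multiples $p_k$ of $x_k-x_{k+1}$ and $q_k$ of $x_0-x_k$ belong to $\dom f^\ast$.
The errors $\|p_k-p^\star\|^2$, $\|q_k-p^\star\|^2$ and $\|p_k\|^2-\|p^\star\|^2$ are $\OO(k^{-2})$, and $\|q_k\|^2-\|p^\star\|^2$ is $\OO(k^{-2}\log k)$.
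\end{thm}

We give a simpler proof of this result, including its explicit constants (Theorem~\ref{thm:main}).
The idea is to run the method a second time, on the linear function $\ell(x)=\langle p^\star,x\rangle$, for which $p_k=q_k=p^\star$ exactly.
In each step, the classical energy of the NAG method drops by at least a prescribed multiple of a squared gradient norm, and for a linear function it drops by exactly that amount.
No gradient of $f$ is shorter than $p^\star$. Hence, at every iteration,
\begin{center}
    ($\star$)\quad energy of the run on $f$ \ $\le$ \ energy of the run on $\ell$.
\end{center}
On the other hand, $f-\ell$ is bounded below.
Expanding one square in ($\star$) then shows that the two runs stay close, which is the content of the theorem.
Table~\ref{tab:intro} lists the steps of the original proof that this replaces.

\begin{table}[htbp]
\centering\small
\caption{The two proofs compared.}\label{tab:intro}
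\smallskip
\begin{tabular}{p{0.16\linewidth}p{0.41\linewidth}p{0.33\linewidth}}\toprule
Step & Proof in \cite[Section~5.4]{Sakabe2026} & This paper\\\midrule
Energy & built from $f-\ell$ and a center moving along $p^\star$ & classical; does not involve $p^\star$\\\midrule
Its decrease & uses monotonicity of $f-\ell$ along $p^\star$ and an auxiliary shifted iterate & sum of three standard relations\\\midrule
Bounds on $\|\cdot\|^2-\|p^\star\|^2$ & a separate summation of the dissipation, two orthogonal decompositions, and an expansion of $q_k$ in the $p_j$ & read from the inequality that already bounds $\|\cdot-\,p^\star\|^2$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Background and Related Work}

\paragraph{Unbounded objectives}
For a nonexpansive map, the asymptotic velocity of the iterates was identified by Pazy~\cite{Pazy1971}.
Hirai and Sakabe~\cite{HS2024} studied gradient descent for unbounded convex functions on Hadamard manifolds, with applications to scaling problems.
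Bauschke, Bui, and Wang~\cite{BBW2020} analyzed accelerated methods without assuming that a minimizer exists.
The closest work is \cite{Sakabe2026}, which contains the only earlier proof of the theorem that we know.
The normalizations of $p_k$ and $q_k$ and their representation as averages of gradients are due to that paper.
So are the two elementary steps that end our proof, a triangle inequality and a summation of increments.
Our contribution is the comparison ($\star$), which supplies the input to both steps at once.

\paragraph{Energy functions and gradient norms}
The energy we use is the standard one; see \cite[Section~5]{BG2019}, \cite[Section~4.4]{AST2021}, and \cite{USM2023}.
It is known that the decrease of such energies leaves room for squared gradient norms, and this has been used to prove that gradients become small \cite{DW2022,SDJS2022}.
We use such a term in the opposite direction: the gradients cannot become small, so the energy must fall quickly.
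The descent inequality with two gradient norms (Corollary~\ref{cor:descent}) is also known; see Teboulle and Vaisbourd~\cite{TV2023}.

\subsection{Organization of This Paper}
Section~\ref{sec:prelim} recalls the facts from convex analysis that we need.
Section~\ref{sec:main} states the theorem and proves it in full.
Section~\ref{sec:refine} adds two refinements, on which the proof does not depend.
Section~\ref{sec:conclusion} comments on the role of each hypothesis.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean inner product and norm.
The class of differentiable convex functions $f:\RR^n\to\RR$ whose gradient is $L$-Lipschitz is written $\mathcal F_L(\RR^n)$.
The following textbook inequality is the only result that our proofs quote.

\begin{prop}[{e.g., \cite[Theorem~5.8]{Beck2017}}]\label{prop:smooth}
If $f\in\mathcal F_L(\RR^n)$ and $x,y\in\RR^n$, then
\[
    f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.
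\]
\end{prop}

\begin{cor}\label{cor:descent}
If $f\in\mathcal F_L(\RR^n)$, $0<s\le 1/L$ and $x=y-s\nabla f(y)$, then
\[
    f(x)-f(y)\le-\frac s2\left(\|\nabla f(y)\|^2+\|\nabla f(x)\|^2\right).
\]
\end{cor}
\begin{proof}
In Proposition~\ref{prop:smooth}, lower $1/L$ to $s$ and expand the square. The inner products cancel.
\end{proof}

The conjugate of $f$ is $f^\ast(p)\coloneqq\sup_x\{\langle p,x\rangle-f(x)\}$, and the dual divergence is
\[
    D_f(x,p)\coloneqq f(x)+f^\ast(p)-\langle p,x\rangle\ge0.
\]
The set $\dom f^\ast\coloneqq\{p\mid f^\ast(p)<\infty\}$ is convex.
It contains every gradient, since for $p=\nabla f(y)$ the supremum is attained at $y$.

\begin{dfn}
We write $p^\star$ for the point of least norm in the closure of $\dom f^\ast$.
\end{dfn}

Every $p\in\dom f^\ast$ satisfies
\begin{equation}\label{eq:minnorm}
    \|p\|\ge\|p^\star\|,\qquad \langle p^\star,p-p^\star\rangle\ge0.
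\end{equation}
The second inequality holds because $\|p^\star+t(p-p^\star)\|^2$ is minimized over $t\in[0,1]$ at $t=0$.

\section{Accelerated Gradient Method for Possibly Unbounded Objectives}\label{sec:main}

\subsection{Accelerated Gradient Method}

We work with the same family of methods as \cite[Section~5.1]{Sakabe2026}, written with denominators cleared.
It is due to Ushiyama, Sato, and Matsuo~\cite{USM2023}.

\begin{dfn}[Accelerated gradient method]
Let $(A_k)_{k\ge0}$ and $a_k\coloneqq A_{k+1}-A_k$ satisfy
\begin{equation}\label{eq:step}
    A_0=0,\qquad 0<a_k\le2\sqrt{A_{k+1}/L},\qquad a_k=\Theta(k).
\end{equation}
Given $f\in\mathcal F_L(\RR^n)$ and $z_0=x_0\in\RR^n$, define for $k\ge0$
\begin{subequations}\label{eq:nag}
\begin{align}
    A_{k+1}y_k&=A_kx_k+a_kz_k,\label{eq:y}\\
    z_{k+1}&=z_k-\frac{a_k}4\nabla f(y_k),\label{eq:z}\\
    A_{k+1}x_{k+1}&=A_kx_k+a_kz_{k+1}.\label{eq:x}
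\end{align}
\end{subequations}
\end{dfn}

Nesterov's original method is the case $La_k^2=4A_{k+1}$.
Note that $y_0=x_0$ and $x_1=z_1$.
Subtracting \eqref{eq:y} from \eqref{eq:x} shows that $x_{k+1}$ is a gradient step from $y_k$:
\begin{equation}\label{eq:grad}
    x_{k+1}=y_k-s_k\nabla f(y_k),\qquad s_k\coloneqq\frac{a_k^2}{4A_{k+1}}\le\frac1L.
\end{equation}

\subsection{Convergence Results}

\begin{dfn}[Classical energy, with reference point $x_0$]
For $k\ge0$, let
\[
    E_k\coloneqq A_k\bigl(f(x_k)-f(x_0)\bigr)+2\|z_k-x_0\|^2.
\]
\end{dfn}

\begin{lem}\label{lem:energy}
For all $k\ge0$,
\[
    E_{k+1}-E_k\le-\frac{a_k^2}8\|\nabla f(x_{k+1})\|^2,
\]
with equality if $f$ is linear.
\end{lem}
\begin{proof}
Put $v\coloneqq\nabla f(y_k)$ and add the three relations
\begin{align*}
    A_k\bigl(f(y_k)-f(x_k)\bigr)+a_k\bigl(f(y_k)-f(x_0)\bigr)&\le a_k\langle v,z_k-x_0\rangle,\\
    A_{k+1}\bigl(f(x_{k+1})-f(y_k)\bigr)&\le-\frac{a_k^2}8\left(\|v\|^2+\|\nabla f(x_{k+1})\|^2\right),\\
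    2\|z_{k+1}-x_0\|^2-2\|z_k-x_0\|^2&=-a_k\langle v,z_k-x_0\rangle+\frac{a_k^2}8\|v\|^2.
\end{align*}
The first is convexity at $y_k$ together with \eqref{eq:y}, the second is Corollary~\ref{cor:descent} applied to \eqref{eq:grad}, and the third follows from \eqref{eq:z}.
All three are equalities when $f$ is linear.
\end{proof}

For $k\ge1$, set
\[
    R_k\coloneqq\sum_{i=1}^k\sqrt{A_i}\,a_{i-1},\qquad
    S_k\coloneqq\sum_{i=1}^kA_ia_i,\qquad
    T_k\coloneqq\sum_{i=1}^kA_ia_{i-1}.
\]
By \eqref{eq:step}, we have $A_k=\Theta(k^2)$, $R_k=\Theta(k^3)$, $S_k,T_k=\Theta(k^4)$, and $a_k/A_k=\Theta(1/k)$.
These estimates give the orders of the explicit bounds below.

\begin{thm}\label{thm:main}
Let $f\in\mathcal F_L(\RR^n)$, and let $(x_k)$ be generated by \eqref{eq:nag} under \eqref{eq:step}. For $k\ge1$, define
\[
    p_k\coloneqq\frac{4A_kA_{k+1}}{a_kS_k}(x_k-x_{k+1}),\qquad
    q_k\coloneqq\frac{4A_k}{T_k}(x_0-x_k).
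\]
\begin{enumerate}
\item[(a)] Both $p_k$ and $q_k$ belong to $\dom f^\ast$.
\end{enumerate}
If $p^\star\in\dom f^\ast$, then the following hold for all $k\ge1$, with $D\coloneqq D_f(x_0,p^\star)$.
\begin{enumerate}
\item[(b)] With $B_k\coloneqq8\bigl(A_k\sqrt{A_{k+1}}+R_k\bigr)^2/S_k^2$ and $\tilde B_k\coloneqq8R_k^2/T_k^2$,
\[
    \|p_k-p^\star\|^2\le B_kD=\OO(k^{-2}),\qquad
    \|q_k-p^\star\|^2\le\tilde B_kD=\OO(k^{-2}).
\]
\item[(c)] With $C_k\coloneqq\dfrac{4A_{k+1}}{S_k}$ and
$\displaystyle\Gamma_k\coloneqq\frac{A_k}{T_k}\Bigl(A_1\langle p^\star,\nabla f(x_0)-p^\star\rangle+4D\sum_{i=1}^{k-1}\frac{a_i}{A_i}\Bigr)$,
\begin{align*}
    \|p_k\|^2-\|p^\star\|^2&\le(B_k+2C_k)D=\OO(k^{-2}),\\
    \|q_k\|^2-\|p^\star\|^2&\le\tilde B_kD+2\Gamma_k=\OO(k^{-2}\log k).
\end{align*}
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{thm:main} contains Theorems~5.4 and~5.5 of \cite{Sakabe2026}, where $a_k$ is written $\delta^+A_k$ and $\Gamma_k$ is written $\tilde C_kD$.
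Parts (a) and (b) are the same as there.
Part (c) is slightly stronger: the original assumes $p^\star\ne0$, and its two bounds have the additional terms $(C_kD)^2/\|p^\star\|^2$ and $\Gamma_k^2/\|p^\star\|^2$, respectively.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Replacing $f$ by $f(x_0+\cdot)-f(x_0)$ translates the iterates and turns $f^\ast$ into $D_f(x_0,\cdot)$, which has the same domain.
So we may assume $x_0=0$ and $f(0)=0$, and then $D=f^\ast(p^\star)$.

\paragraph{Averages of gradients}
For $k\ge1$, equation~\eqref{eq:x} gives
\begin{gather}
    A_kx_k=\sum_{i=1}^ka_{i-1}z_i,\qquad
    x_k-x_{k+1}=\frac{a_k}{A_k}(x_{k+1}-z_{k+1}),\label{eq:lin1}\\
    S_kp_k=4A_{k+1}(x_{k+1}-z_{k+1})=4A_k(x_k-z_{k+1}),\qquad
    T_kq_k=-4A_kx_k.\label{eq:lin2}
\end{gather}
By \eqref{eq:lin2} and \eqref{eq:z}, the vector $4A_k(x_k-z_k)$ changes by $A_ka_k\nabla f(y_k)$ from $k$ to $k+1$, and it vanishes at $k=1$.
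Also, $-4z_i=\sum_{j<i}a_j\nabla f(y_j)$. Therefore
\begin{equation}\label{eq:avg}
    S_kp_k=\sum_{i=1}^kA_ia_i\nabla f(y_i),\qquad
    T_kq_k=\sum_{i=1}^ka_{i-1}\sum_{j=0}^{i-1}a_j\nabla f(y_j).
\end{equation}
The weights add up to $S_k$ and $T_k$, respectively.
Thus $p_k$ and $q_k$ are convex combinations of gradients, which proves (a).

\paragraph{Comparison with a linear function}
Run \eqref{eq:nag} from the origin on $\ell(x)\coloneqq\langle p^\star,x\rangle$, with the same $(A_k)$, and mark the resulting quantities with a bar.
Then $\bar z_k=-A_kp^\star/4$, and $\bar p_k=\bar q_k=p^\star$ by \eqref{eq:avg}. Put
\[
    \xi_k\coloneqq x_k-\bar x_k,\qquad
    \zeta_k\coloneqq z_k-\bar z_k,\qquad
    \sigma_k\coloneqq\langle p^\star,\xi_k-\zeta_k\rangle.
\]
Being linear, \eqref{eq:lin1} and \eqref{eq:lin2} also hold with $(\xi,\zeta,p-p^\star,q-p^\star)$ in place of $(x,z,p,q)$.
In particular $\sigma_1=0$ and, by (a) and \eqref{eq:minnorm},
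\begin{equation}\label{eq:sigma}
    C_k\sigma_{k+1}=\langle p^\star,p_k-p^\star\rangle\ge0\qquad(k\ge1).
\end{equation}

Since $E_0=\bar E_0=0$ and $\|\nabla f\|\ge\|p^\star\|=\|\nabla\ell\|$ everywhere, Lemma~\ref{lem:energy} gives $E_k\le\bar E_k$, that is,
\[
    A_kf(x_k)+2\|\bar z_k+\zeta_k\|^2\le A_k\ell(x_k-\xi_k)+2\|\bar z_k\|^2.
\]
Expand the square, insert $\bar z_k=-A_kp^\star/4$, and divide by $A_k$. For $k\ge1$ we obtain
\begin{equation}\label{eq:key}
    \boxed{\ \frac2{A_k}\|\zeta_k\|^2+\sigma_k\le\ell(x_k)-f(x_k).\ }
\end{equation}

\paragraph{The four bounds}
Both terms on the left of \eqref{eq:key} are nonnegative, and the right side is at most $f^\ast(p^\star)=D$. Hence
\[
    \|\zeta_k\|\le\sqrt{A_kD/2}\qquad\text{and}\qquad\sigma_k\le D.
\]
The first estimate and \eqref{eq:lin1} give $A_k\|\xi_k\|\le R_k\sqrt{D/2}$. By \eqref{eq:lin2},
\begin{align*}
    S_k\|p_k-p^\star\|&=4A_k\|\xi_k-\zeta_{k+1}\|\le\bigl(R_k+A_k\sqrt{A_{k+1}}\bigr)\sqrt{8D},\\
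    T_k\|q_k-p^\star\|&=4A_k\|\xi_k\|\le R_k\sqrt{8D},
\end{align*}
which is (b).
The second estimate and \eqref{eq:sigma} give $\langle p^\star,p_k-p^\star\rangle\le C_kD$.
Summing the increments in \eqref{eq:lin1}, and using $-\xi_1=A_1(\nabla f(x_0)-p^\star)/4$, we also get
\[
    \langle p^\star,q_k-p^\star\rangle
    =\frac{4A_k}{T_k}\Bigl(-\langle p^\star,\xi_1\rangle+\sum_{i=1}^{k-1}\frac{a_i}{A_i}\sigma_{i+1}\Bigr)\le\Gamma_k.
\]
Now (c) follows from (b) and the identity $\|p\|^2-\|p^\star\|^2=\|p-p^\star\|^2+2\langle p^\star,p-p^\star\rangle$.\qed

\begin{rem}
Let $\mathcal V^{(k)}_{x_0}$ be the modified energy of \cite[Section~5.2]{Sakabe2026}.
The expansion above reads $E_k-\bar E_k=2\mathcal V^{(k)}_{x_0}+A_k\sigma_k$, and $A_k\sigma_k/2$ is the sum of the first $k$ dissipation terms in \cite[Lemma~5.1]{Sakabe2026}.
Thus the two quantities tracked in that paper both arise from subtracting the classical energies of two runs.
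This explains why the constants agree.
\end{rem}

\section{Refinements}\label{sec:refine}

We keep the notation and the normalization of Section~\ref{subsec:proof}.

\subsection{Convergence without a Minimum-Norm Point}

Inequalities \eqref{eq:sigma} and \eqref{eq:key} do not require $p^\star\in\dom f^\ast$.
They therefore answer the discrete-time version of a question raised for the continuous-time model in \cite[Remark~4.1]{Sakabe2026}.

\begin{prop}\label{prop:closure}
For every $f\in\mathcal F_L(\RR^n)$, both $p_k$ and $q_k$ converge to $p^\star$.
\end{prop}
\begin{proof}
Fix $\varepsilon>0$ and $p\in\dom f^\ast$ with $\|p-p^\star\|\le\varepsilon$.
Then $f^\ast(p)\ge0$ and $\ell(x)-f(x)\le f^\ast(p)+\varepsilon\|x\|$ for all $x$.
Let $m_k\coloneqq\max_{1\le i\le k}\|\zeta_i\|/A_k$.
For $1\le i\le k$, the first formula in \eqref{eq:lin1} gives $\|\xi_i\|\le A_km_k$ and $\|x_i\|\le A_k(m_k+\|p^\star\|/4)$.
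Applying \eqref{eq:key} at an index $i$ that attains the maximum, we find
\[
    2m_k^2\le\frac{f^\ast(p)}{A_k}+\varepsilon m_k+\frac{\varepsilon\|p^\star\|}4.
\]
Since $\varepsilon m_k\le m_k^2+\varepsilon^2/4$, this implies $\limsup_k m_k^2\le\varepsilon(\varepsilon+\|p^\star\|)/4$.
As $\varepsilon$ is arbitrary, $m_k\to0$.
Finally, \eqref{eq:lin2} gives $\|p_k-p^\star\|\le8A_{k+1}^2m_{k+1}/S_k\to0$ and $\|q_k-p^\star\|\le4A_k^2m_k/T_k\to0$.
\end{proof}

\subsection{Removing the Logarithmic Factor}

The next argument adapts another standard estimate, the decrease of potential plus kinetic energy; see Attouch and Cabot~\cite{AC2018} and \cite[Lemma~5.2]{BBW2020}.

\begin{prop}\label{prop:nolog}
If $p^\star\in\dom f^\ast$, then
\[
    \|p_k-p^\star\|^2\le\frac{8A_k^2A_{k+1}}{S_k^2}D\quad(k\ge1),
    \qquad\|q_k\|^2-\|p^\star\|^2=\OO(k^{-2}).
\]
\end{prop}
\begin{proof}
Let $g\coloneqq f-\ell$ and $h_k\coloneqq\nabla g(y_k)$, so that $g\ge-D$ and $\langle p^\star,h_k\rangle\ge0$.
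Put $G_k\coloneqq\sum_{i=1}^kA_ia_ih_i=S_k(p_k-p^\star)$, with $G_0\coloneqq0$ and $S_0\coloneqq0$.
By Corollary~\ref{cor:descent} and \eqref{eq:minnorm},
\[
    g(y_k)-g(x_{k+1})\ge\frac{s_k}2\left(\|\nabla f(y_k)\|^2+\|p^\star\|^2\right)-s_k\langle p^\star,\nabla f(y_k)\rangle=\frac{s_k}2\|h_k\|^2.
\]
In particular, $g(x_1)\le g(y_0)=0$.
For $k\ge1$, equations \eqref{eq:y} and \eqref{eq:lin2} give
\[
    x_k-y_k=\frac{a_k}{A_{k+1}}(x_k-z_k)=\frac{a_k}{4A_kA_{k+1}}(G_{k-1}+S_{k-1}p^\star).
\]
Convexity of $g$ at $y_k$ now yields
\[
    g(x_k)-g(x_{k+1})\ge\langle h_k,x_k-y_k\rangle+\frac{s_k}2\|h_k\|^2
    =\frac{\|G_k\|^2-\|G_{k-1}\|^2}{8A_k^2A_{k+1}}+\frac{a_kS_{k-1}}{4A_kA_{k+1}}\langle p^\star,h_k\rangle.
\]
Summing, and using that $A_k^2A_{k+1}$ is increasing, we obtain
\[
    \frac{\|G_k\|^2}{8A_k^2A_{k+1}}+\sum_{i=1}^k\frac{a_iS_{i-1}}{4A_iA_{i+1}}\langle p^\star,h_i\rangle\le g(x_1)-g(x_{k+1})\le D.
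\]
All terms on the left are nonnegative, so the first claim follows.
Since $S_{i-1}/(A_iA_{i+1})=\Theta(1)$, it also follows that $H\coloneqq\sum_{j\ge0}a_j\langle p^\star,h_j\rangle$ is finite.
By \eqref{eq:avg}, $\langle p^\star,q_k-p^\star\rangle\le A_kH/T_k=\OO(k^{-2})$.
Together with Theorem~\ref{thm:main}~(b), this proves the second claim.
\end{proof}

\begin{rem}
For $A_k=k(k+1)/L$, we have $S_k=k(k+1)(k+2)(3k+5)/(6L^2)$.
Proposition~\ref{prop:nolog} then gives $\|p_k-p^\star\|^2\le288LD/(3k+5)^2$.
The corresponding constant in \cite[Remark~5.1]{Sakabe2026} is $800$.
\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}

The divergence of the NAG method on an unbounded objective is controlled by the energy that is ordinarily used to prove its convergence.
Each hypothesis of Theorem~\ref{thm:main} has a separate role in the proof.
Smoothness and the upper bound on $a_k$ enter only through Lemma~\ref{lem:energy}.
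Minimality of $p^\star$ gives the comparison $E_k\le\bar E_k$ and the sign of $\sigma_k$.
The assumption $p^\star\in\dom f^\ast$ bounds the right side of \eqref{eq:key}.
The growth condition $a_k=\Theta(k)$ serves only to convert the explicit bounds into rates.

\end{document}
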